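# Maximal Tractable Subclasses of Allen's Algebra with Metric Time on Midpoints and Other Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Drakengren and Jonsson found eight maximal tractable subclasses of Allen's interval algebra that admit metric constraints, given as Horn DLRs, on starting or ending points. We ask which subclasses admit such constraints on *midpoints*, and more generally on the *anchors* $(1-\lambda)x^-+\lambda x^+$ of intervals, for one fixed rational $\lambda\ne0,1$. For $0<\lambda<1$, satisfiability is polynomial for the subsets of seven explicit classes. It is NP-complete for all other subclasses, even if anchors may only be compared with each other. For $\lambda<0$ and $\lambda>1$ there are eleven such classes, and all other subclasses are NP-complete even if the metric constraints have no disjunctions.

## 1. Introduction

Temporal knowledge often mixes qualitative statements about events with numerical statements about their location. Satisfiability in the interval algebra of Allen (1983) is NP-complete even without the numbers, so one looks for subclasses that remain tractable when numbers are added. The ORD-Horn algebra (Nebel and Bürckert, 1995) admits Horn disjunctive linear relations (Horn DLRs) on all endpoints (Jonsson and Bäckström, 1996; Koubarakis, 1996). Drakengren and Jonsson (1997) showed that eight other algebras admit them on one end of each interval.

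Since then, Krokhin, Jeavons and Jonsson have classified all subclasses of Allen's algebra, first alone (2003) and then with Horn DLRs on lengths (2004). An event, however, is often located by its centre. A measurement may be time-stamped at the middle of an exposure of unknown duration, for example. Midpoint refinements of Allen's relations have been proposed (Roddick and Mooney, 2005), but the classification problem does not seem to have been raised for them. Nor is it a case of the qualitative classification, since the order of the endpoints does not determine the order of the midpoints.

First, we solve this problem for the midpoint and for every other point dividing intervals in a fixed rational ratio. There are seven classes, whatever the ratio: ORD-Horn, two of the eight algebras above, and four smaller classes. For each subclass, either arbitrary Horn DLRs on midpoints are tractable, or mere comparisons of midpoints are already NP-complete.

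Second, we solve it for points outside the interval, such as the end of a recovery period proportional to the duration of a task. There are eleven classes, including four of the six algebras that fail for midpoints. Together with the known results on endpoints and lengths, this covers Horn DLRs on any one rational linear form in the two endpoints.

The closest earlier work is that of Krokhin et al. (2004), and six of our eleven classes are modelled on their classes for lengths. Our hardness proofs start from their 2003 theorem and require no computer search.

Section 2 recalls Allen's algebra and Section 3 introduces anchors. Section 4 presents the classes, the main theorem and the algorithms. Section 5 proves the algorithms correct, and Section 6 proves hardness. Sections 7 and 8 contain a discussion and conclusions.

## 2. Allen's Interval Algebra

An interval is a pair $x=\langle x^-,x^+\rangle$ of reals with positive length $\ell(x)=x^+-x^-$. The thirteen *basic relations* are equality $\equiv$, the six relations of Table 1, and their converses. A prime denotes converse.

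| Relation | Endpoints | Relation | Endpoints |
|---|---|---|---|
| $x\,p\,y$ | $x^+<y^-$ | $x\,s\,y$ | $x^-=y^-,\ x^+<y^+$ |
| $x\,m\,y$ | $x^+=y^-$ | $x\,d\,y$ | $x^->y^-,\ x^+<y^+$ |
| $x\,o\,y$ | $x^-<y^-<x^+<y^+$ | $x\,f\,y$ | $x^->y^-,\ x^+=y^+$ |

Table 1: Basic relations.

An *Allen relation* is a union of basic relations, written as a list such as $(p\,m\,f')$. The set of Allen relations is $\mathcal A$, the universal relation is $\top$, and $\circ$ is composition. We put $N=(p\,m\,o)$ and $J=(p\,m\,p'\,m')$, so $J$ means that the interiors are disjoint. We write $\mathrm{st}_<$, $\mathrm{st}_=$, $\mathrm{st}_{\ne}$, etc. for the Allen relations comparing starting points, and $\mathrm{en}_<$, etc. for ending points. Thus
$$\mathrm{st}_<=(p\,m\,o\,f'\,d'),\qquad \mathrm{en}_<=(p\,m\,o\,s\,d).$$
Reflecting the line gives the *mirror image* of a relation. It exchanges $s$ with $f$, and $p,m,o$ with their converses.

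For $\mathcal I\subseteq\mathcal A$, an instance of $ISAT(\mathcal I)$ consists of variables $V$ and edges $E\subseteq V\times\mathcal I\times V$. The question is whether some assignment of intervals satisfies all edges.

**Definition 2.1 (Classes given by rules)** For Allen relations $q,t$, let $[q\Rightarrow t]$ be the set of $r\in\mathcal A$ such that each of $r$ and $r'$ includes $t$ if it intersects $q$. Put
$$S_p=[\mathrm{st}_<\Rightarrow p],\qquad S_o=[\mathrm{st}_<\Rightarrow o],\qquad S_d=[\mathrm{st}_<\Rightarrow d'],$$
$$E_p=[\mathrm{en}_<\Rightarrow p],\qquad E_o=[\mathrm{en}_<\Rightarrow o],\qquad E_d=[\mathrm{en}_<\Rightarrow d].$$
Let $E^*=[(p\,m\,o\,d)\Rightarrow s]\cap[f\Rightarrow{\equiv}]$, let $S^*$ be its mirror image, and let $\mathcal A_\equiv=[\top\Rightarrow{\equiv}]$. Let $\mathcal A_i=[L_i\Rightarrow s]$, where the $L_i$ are the strict linear orders
$$L_1=\mathrm{st}_>\cup(s),\quad L_2=\mathrm{st}_<\cup(s),\quad L_3=\mathrm{en}_<\cup(f),\quad L_4=\mathrm{en}_<\cup(f').\qquad\square$$

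The classes $S_t$, $E_t$, $S^*$, $E^*$ are the eight algebras of Drakengren and Jonsson (1997). These descriptions, and the following one, are due to Krokhin et al. (2003). A relation lies in the ORD-Horn algebra $\mathcal H$ iff it and its converse satisfy:

- (H1) if $r$ intersects both $(o\,s)$ and $(o'\,f)$, then $d\in r$;
- (H2) if $r$ intersects both $(d\,s)$ and $(d'\,f')$, then $o\in r$;
- (H3) if $r$ intersects $(p\,m)$ and $r\not\subseteq(p\,m)$, then $o\in r$.

**Proposition 2.2** $ISAT(\mathcal I)$ is NP-complete unless $\mathcal I$ is included in one of eighteen classes: $\mathcal H$, the thirteen classes of Definition 2.1, and the mirror images of the $\mathcal A_i$.

**Proof:** See Krokhin et al. (2003). □

## 3. Anchors and Metric Time

A *linear relation* compares two rational linear polynomials by one of $<,\le,=,\ne,\ge,>$. It is a *point algebra formula* if both sides are variables. A *Horn DLR* is a disjunction of linear relations in which all disjuncts but at most one use $\ne$.

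**Proposition 3.1** Satisfiability of a finite set $H$ of Horn DLRs over the reals is decidable in polynomial time. If $H$ is satisfiable, it has a solution in which two variables are equal only if they are equal in every solution.

**Proof:** See Jonsson and Bäckström (1996), and Theorem 5.9 of Drakengren and Jonsson (1997). □

**Definition 3.2 (Anchor, $\lambda$-$ISAT(\mathcal I)$)** Fix a rational $\lambda$. The *anchor* of $x$ is $c(x)=(1-\lambda)x^-+\lambda x^+$. It is *inner* if $0<\lambda<1$, and *outer* if $\lambda\notin[0,1]$.

An instance $\langle V,E,H\rangle$ of $\lambda$-$ISAT(\mathcal I)$ is an instance of $ISAT(\mathcal I)$ with a finite set $H$ of Horn DLRs over the anchors $c(v)$, $v\in V$. A model must satisfy both $E$ and $H$. The instance is *simple* if $H$ contains only point algebra formulae (for inner anchors) or only linear relations (for outer anchors). □

For outer anchors we divide $c$ by $\lambda$, which does not change what can be expressed. From now on, therefore, an outer anchor is
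$$c(x)=x^+-\theta x^-=(1-\theta)x^-+\ell(x)=(1-\theta)x^++\theta\,\ell(x),\tag{1}$$
where $\theta=(\lambda-1)/\lambda$ is positive and different from 1. Enlarging an interval increases this anchor.

Let $U$ consist of the basic relations compatible with $c(x)<c(y)$, and $Z$ of those compatible with $c(x)=c(y)$:

| Anchor | $U$ | $Z$ |
|---|---|---|
| inner | $N\cup(s\,f'\,d\,d')$ | $({\equiv}\,d\,d')$ |
| outer | $N\cup N'\cup(s\,f\,d)$ | $N\cup N'\cup({\equiv})$ |

Intervals with a common outer anchor behave like unit intervals.

**Lemma 3.3** The function $\tau(x)=\log_\theta\ell(x)$ maps the intervals with a given outer anchor bijectively onto $\mathbb R$. Two such intervals $x,y$ are related by $\equiv$, $o$, $m$ or $p$ according as $\tau(y)-\tau(x)$ is $0$, in $(0,1)$, $1$, or greater than $1$.

**Proof:** By (1), each positive length occurs once, and both endpoints increase with $\tau$. Also by (1), $x^+=y^-$ iff $\ell(y)=\theta\,\ell(x)$. □

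## 4. Tractable Subclasses

**Definition 4.1 (The inner list)** The inner list consists of $\mathcal H$, $S_d$, $E_d$ and, with the inner $U$ and $Z$,
$$M_p=[U\Rightarrow p],\qquad M_s=[U\Rightarrow s]\cap[Z\Rightarrow{\equiv}],$$
$$M_o=[U\Rightarrow o],\qquad M_f=[U\Rightarrow f']\cap[Z\Rightarrow{\equiv}].\qquad\square$$

**Definition 4.2 (The outer list)** The outer list consists of $\mathcal H$, $S_p$, $S_o$, $E_p$, $E_o$ and, with the outer $U$ and $Z$,
$$\begin{aligned}
D_s&=[U\Rightarrow s]\cap[Z\Rightarrow{\equiv}],\\
D_f&=[U\Rightarrow f]\cap[Z\Rightarrow{\equiv}],\\
D_\equiv&=[U\Rightarrow d]\cap[Z\Rightarrow{\equiv}],\\
D_o&=[U\Rightarrow d]\cap[N\Rightarrow o],\\
D_m&=[U\Rightarrow d]\cap[(p\,o)\Rightarrow(o\,o')]\cap[(p\,m)\Rightarrow{\equiv}],\\
C_m&=[U\Rightarrow(s\,f\,m\,m')]\cap[(p\,o)\Rightarrow{\equiv}].\qquad\square
\end{aligned}$$

The last six are the classes modelled on Krokhin et al. (2004). Both lists are closed under mirror images.

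**Theorem 4.3** Fix a rational $\lambda\notin\{0,1\}$ and a subclass $\mathcal I\subseteq\mathcal A$. If $\mathcal I$ is included in a class of the list for $\lambda$, then $\lambda$-$ISAT(\mathcal I)$ is solvable in polynomial time. Otherwise it is NP-complete, even for simple instances.

**Proposition 4.4** No class is included in another class of the same list. Hence, unless P = NP, the listed classes are exactly the maximal tractable ones.

**Proof:** Each entry below lies in the indicated class and in no other class of its list.

*Inner:* $(m)\in\mathcal H$; $(p\,d')\in S_d$; $(p\,d)\in E_d$; $(p\,p')\in M_p$; $(o\,o')\in M_o$; $(m\,s)\in M_s$; $(m\,f')\in M_f$.

*Outer:* $(m)\in\mathcal H$; $(p\,s')\in S_p$; $(o\,s')\in S_o$; $(p\,f)\in E_p$; $(o\,f)\in E_o$; $({\equiv}\,m\,s\,s')\in D_s$; $({\equiv}\,m\,f\,f')\in D_f$; $({\equiv}\,p\,d\,d')\in D_\equiv$; $(o\,d\,d')\in D_o$; $\{({\equiv}\,m\,d\,d'),(o\,o'\,d\,d')\}\subseteq D_m$; $(m\,m'\,s\,s'\,f\,f')\in C_m$. □

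The class $\mathcal H$ needs no new algorithm. Its relations are conjunctions of Horn DLRs on endpoints (Jonsson and Bäckström, 1996), and anchors are linear in the endpoints.

For the other classes except $C_m$, we extend the idea behind starting point algebras. Each interval gets two keys, one of which is its anchor. We seek a model in which a smaller first key gives the basic relation $t_1$, and in case of a tie a smaller second key gives $t_2$. Table 2 lists the choices. Its last column is used in Section 5.

| Anchor | Class | Key $\alpha$ | Key $\beta$ | $t_1$ | $t_2$ | Construction |
|---|---|---|---|---|---|---|
| inner | $S_d$ | $v^-$ | $c$ | $d'$ | $s$ | $v^-=(j_v-\nu-1)R$ |
| inner | $E_d$ | $v^+$ | $c$ | $d$ | $f'$ | $v^+=j_vR$ |
| inner | $M_p$ | $c$ | $\ell$ | $p$ | $d$ | $\ell(v)=\epsilon j_v$ |
| inner | $M_o$ | $c$ | $\ell$ | $o$ | $d$ | $\ell(v)=R+\epsilon j_v$ |
| inner | $M_s$; $M_f$ | $c$ | none | $s$; $f'$ | $\equiv$ | $v^-=-R$; $v^+=R$ |
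| outer | $S_p$; $S_o$ | $v^-$ | $c$ | $p$; $o$ | $s$ | $v^-=\omega\theta^{2j_v}$; $v^-=\omega\theta^{j_v/\nu}$ |
| outer | $E_p$; $E_o$ | $v^+$ | $c$ | $p$; $o$ | $f$ | $v^+=\omega\theta^{2j_v}$; $v^+=\omega\theta^{j_v/\nu}$ |
| outer | $D_s$; $D_f$ | $c$ | none | $s$; $f$ | $\equiv$ | $v^-=\omega$; $v^+=\omega$ |
| outer | $D_\equiv$ | $c$ | none | $d$ | $\equiv$ | $v^-=\omega-c(v)/(2\theta)$ |
| outer | $D_o$; $D_m$ | $c$ | $\tau$; $\tau\bmod1$ | $d$ | $o$ | $v^-=\omega-c(v)/(2\theta)+\epsilon j_v$ |

Table 2: Keys and models.

**Algorithm 4.5 (Classes of Table 2)**

1. For each $v$, represent the key other than the anchor, if there is one, by a fresh real variable. No equation ties it to $c(v)$.
2. For each edge $\langle u,r,v\rangle$, add $\alpha_u\,\rho\,\alpha_v$ to $H$. Here $\rho$ allows $<$ iff $t_1\in r$, allows $>$ iff $t_1'\in r$, and allows $=$ iff $r$ intersects $(t_2\,{\equiv}\,t_2')$.
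3. If there is a second key, also add $(\alpha_u\ne\alpha_v)\vee(\beta_u\,\sigma\,\beta_v)$. Here $\sigma$ allows $<$, $=$, $>$ iff $r$ contains $t_2$, $\equiv$, $t_2'$, respectively.
4. Accept iff the resulting Horn DLRs are satisfiable. □

**Algorithm 4.6 (The class $C_m$)**

1. Identify variables joined by an edge labelled $({\equiv})$.
2. Reject if some label is empty or $H$ is unsatisfiable.
3. Form the graph of those edges $\langle u,r,v\rangle$ for which ${\equiv}\notin r$ and $H\cup\{c(u)\ne c(v)\}$ is unsatisfiable.
4. Accept iff this graph is bipartite. □

Both algorithms run in polynomial time, by Proposition 3.1.

## 5. Correctness of the Algorithms

**Theorem 5.1** Algorithm 4.5 is correct.

**Proof:** Given a model, give the keys their actual values, and consider an edge $\langle u,r,v\rangle$. If $\alpha_u<\alpha_v$, then $r$ intersects $\mathrm{st}_<$, $\mathrm{en}_<$ or $U$, as appropriate, so $t_1\in r$ by the rule of the class. The case $\alpha_u>\alpha_v$ is symmetric.

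Suppose $\alpha_u=\alpha_v$. If there is no second key, the rule $[Z\Rightarrow{\equiv}]$ gives ${\equiv}\in r$. For $D_o$, the added formulae hold by Lemma 3.3 and $[N\Rightarrow o]$. For $D_m$, an integer difference of $\tau$ means a relation in $({\equiv})\cup J$, so ${\equiv}\in r$. Any other difference means a relation in $(p\,o\,p'\,o')$, so $o,o'\in r$. In the remaining classes, the relation between $u$ and $v$ is itself $t_2$, $\equiv$ or $t_2'$, according to the second keys. Hence the algorithm accepts.

Conversely, take a solution of the Horn DLRs. Keep its anchors, so that $H$ holds. Let $\nu=|V|$, and let $j_v\in\{1,\dots,\nu\}$ be the rank of the other key of $v$, with equal ranks for equal values. Take $\epsilon>0$ small and $R$ large, put $\omega=R/(\theta-1)$ in the outer case, and determine $v$ by its anchor and the last column of Table 2. All lengths are then positive.

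If $\alpha_u=\alpha_v$, the relation is $t_2$, $\equiv$ or $t_2'$ according to the second keys. It remains to check that $\alpha_u<\alpha_v$ gives $u\,t_1\,v$.

- For $S_d$ and $E_d$, the prescribed endpoints differ by at least $R$ while the anchors are fixed. So the other endpoints are ordered oppositely.
- For $M_p$, the intervals are tiny and near their anchors. For $M_o$, they are long and nearly translates of each other.
- For $M_s,M_f,D_s,D_f$, the intervals share an endpoint, and the anchors order the other endpoints.
- For $S_p,S_o,E_p,E_o$, the map $\xi\mapsto\omega\theta^\xi$ is increasing. Up to an error independent of $R$, each interval is the image of a unit interval under this map. The unit intervals for distinct ranks are disjoint for $S_p,E_p$, and overlap for $S_o,E_o$.
- For $D_\equiv,D_o,D_m$, we have $v^+=\theta\omega+c(v)/2+O(\epsilon)$. A larger anchor thus gives an earlier start and a later end.

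So every edge is satisfied. □

**Theorem 5.2** Algorithm 4.6 is correct.

**Proof:** A label without $\equiv$ contains none of $p,o,p',o'$. In any model, $\tau$ therefore changes by exactly $\pm1$ along each edge of the graph, and the graph is bipartite.

Conversely, take a two-colouring, and a solution of $H$ as in Proposition 3.1. With $\omega$ as above, let the intervals of one colour start at $\omega$ and those of the other colour end there. Distinct intervals are then related by $(s\,s'\,f\,f'\,m\,m')$, which is included in every member of $C_m$ except $\emptyset$ and $({\equiv})$. If an edge joins equal intervals, their colours agree and their anchors are forced to be equal, so its label contains $\equiv$. □

## 6. Maximality of Tractable Subclasses

The problem is in NP: guess a basic relation for each edge and a disjunct of each DLR, and use Proposition 3.1.

Throughout this section, $\mathcal I$ is included in no class of the list for $\lambda$. We **suppose that the problem for simple instances is not NP-hard**, and derive a contradiction. All lemmas are stated under these assumptions. As in Krokhin et al. (2003), the method is to derive new relations from given ones.

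### Common tools

**Definition 6.1 (Definable, gadget, piece)** A relation is *definable* if it is a projection of the set of models of a simple instance over $\mathcal I$. Let $\Gamma$ be the set of definable Allen relations. A *gadget* is an instance over $\Gamma$ whose metric part contains only point algebra formulae.

Let $r^<$ and $r^=$ be the restrictions of $r$ to pairs with $c(x)<c(y)$ and $c(x)=c(y)$, respectively. A *piece* is a nonempty relation $r^<$ or $r^=$ with $r\in\Gamma$. □

The set $\Gamma$ includes $\mathcal I$ and is closed under converse, intersection and composition. So $\Gamma\not\subseteq[q\Rightarrow t]$ means that some $r\in\Gamma$ intersects $q$ and does not include $t$.

Relations defined by gadgets are definable, and invariant under increasing affine maps. Such maps can send any interval to any other, and can shrink a finite configuration into any window.

**Lemma 6.2** After a reflection if necessary, $\Gamma\subseteq X$, where $X\in\{S_p,S_o,\mathcal A_1,\dots,\mathcal A_4\}$ for inner anchors and $X\in\{S_d,\mathcal A_1,\dots,\mathcal A_4\}$ for outer anchors.

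**Proof:** Let $\delta=\top\setminus({\equiv})$. We reduce $ISAT(\Gamma\cup\{\delta\})$ to our problem. Replace each edge labelled from $\Gamma$ by a fresh copy of its definition, and each edge $u\,\delta\,v$ by $c(u)\ne c(v)$. A model of the new instance satisfies the old one.

Conversely, take a model of the old instance. For distinct intervals $u,v$, the difference $c(u)-c(v)$ is a nonzero linear form in the distinct endpoint values, since $\lambda\ne0,1$. A small generic perturbation of these values preserves all Allen relations and separates these anchors. The perturbed model extends to the new instance.

So $\Gamma\cup\{\delta\}$ lies in a class of Proposition 2.2. This class is not on our list, and $\delta$ excludes $S^*$, $E^*$ and $\mathcal A_\equiv$. Finally, reflection replaces $\mathcal I$ by its mirror image and $\lambda$ by $1-\lambda$, and preserves our assumptions. □

We fix $X$. Since $\Gamma\not\subseteq M_s$ (inner) or $\Gamma\not\subseteq D_s$ (outer), there is a piece $r^<$ with $s\notin r$ or a piece $r^=$ with ${\equiv}\notin r$. We fix such a piece $W$. Note that $W\subseteq\mathrm{st}_\ne$.

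**Lemma 6.3**

(a) If $(s)\in\Gamma$, then $\mathrm{st}_<\in\Gamma$ or $\mathrm{st}_\ne\in\Gamma$. If also some gadget defines a nonempty subset of $\mathrm{st}_<$ or of $\mathrm{st}_>$, then $\mathrm{st}_<\in\Gamma$.

(b) If $r\in\Gamma$, $d'\in r\subseteq\mathrm{st}_\le$ and $r$ intersects $N$, then $(s)\in\Gamma$ or $\mathrm{st}_<\in\Gamma$.

**Proof:** (a) We have $\mathrm{st}_==(s')\circ(s)\in\Gamma$. Let $P\subseteq\mathrm{st}_\ne$ be nonempty and defined by a gadget, for instance $P=W$. By affine invariance, $\mathrm{st}_=\circ P\circ\mathrm{st}_=$ is the union of those of $\mathrm{st}_<,\mathrm{st}_>$ that intersect $P$.

(b) For each $t\in N$ we have $d'\circ t\circ d'=\mathrm{st}_<$. Hence $q=r\circ r\circ r$ satisfies $\mathrm{st}_<\subseteq q\subseteq\mathrm{st}_\le$. If $s,s'\in q$, then $(q\cap q')^<=(s)$. Otherwise $q^<$ or the converse of $(q')^<$ is a nonempty subset $P$ of $\mathrm{st}_<$. A pair from $P$ fits between any two distinct starting points, so $q\circ P\circ q=\mathrm{st}_<$. □

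Let $g\diamond W$ consist of the pairs $(x,y)$ for which some $(z,w)\in W$ satisfies both $x\,g\,z\,g\,y$ and $x\,g\,w\,g\,y$. This operation removes $s$ from a relation.

**Lemma 6.4**

(a) If $(p)\subseteq g\subseteq(p\,m\,s)$, then $g\diamond W=(p)$.

(b) Let $n=N$, $e=f'$ for inner anchors, and $n=(d)$, $e=f$ for outer anchors. If $n\subseteq g\subseteq n\cup(s\,e)$ and $W\not\subseteq J$, then $g\diamond W$ is $n$ or $n\cup(e)$.

**Proof:** In both parts the upper bound on $g$ is transitive, and the distinct points $z^-,w^-$ lie weakly between $x^-$ and $y^-$. So $g\diamond W$ is included in that upper bound with $s$ removed.

(a) If $x\,m\,y$, then $z^+,w^+>x^+=y^-$. This forces $z\,s\,y$ and $w\,s\,y$, contrary to $z^-\ne w^-$. If $x\,p\,y$, a pair from $W$ fits in the gap.

(b) Take a pair in $W\setminus J$, and move its second interval linearly towards the first. Until they coincide, the basic relation and the order of anchors stay the same. By affine invariance, $W$ thus has pairs arbitrarily close to any interval. If $x\,n\,y$, the intervals $u$ with $x\,n\,u\,n\,y$ form a nonempty open set. Hence $n\subseteq g\diamond W$.

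If $g\diamond W$ contains a pair related by $e$, the four intervals involved end together. Then $e\in g$, and the piece $W$ includes all of $(e)$. Consequently so does $g\diamond W$. □

**Lemma 6.5** Let $X=\mathcal A_i$.

(a) Every $r\in\Gamma$ with $r\not\subseteq({\equiv})$ contains $s$ or $s'$. Moreover, $(s)\notin\Gamma$.

(b) Let $t\in\{p,o,d\}$. If $\Gamma\not\subseteq S_t$ and $\Gamma\not\subseteq E_t$, then some $r\in\Gamma$ contains $s$ and is disjoint from $L_i\cap(t\,t')$.

**Proof:** The first claim holds since $L_i$ is a linear order. It excludes $\mathrm{st}_<$ and $\mathrm{st}_\ne$, so Lemma 6.3(a) excludes $(s)$.

For (b), $L_i$ includes some $q\in\{\mathrm{st}_>,\mathrm{st}_<,\mathrm{en}_<\}$, and $[q\Rightarrow L_i\cap(t\,t')]$ is $S_t$ or $E_t$. So some $r\in\Gamma$ intersects $q$ and avoids $L_i\cap(t\,t')$. It intersects $L_i$ and hence contains $s$. □

Our direct reductions use the following problem, OUTSIDE. It has real variables and constraints of the forms $u<v$ and
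$$\mathrm{out}(w;u,v):\qquad u<v\ \wedge\ (w<u\vee v<w).$$
BETWEENNESS, whose constraints require $y$ to lie strictly between $x$ and $z$, is NP-complete (Opatrny, 1979). Such a constraint says that $z$ is outside the segment joining $x,y$ and that $x$ is outside the segment joining $y,z$. The first statement is expressed by $u<x<v$, $u<y<v$, $\mathrm{out}(z;u,v)$ with fresh $u,v$, and the second similarly. So OUTSIDE is NP-hard. Its solutions can be taken injective, and only their order matters.

**Lemma 6.6** Suppose $\mathrm{st}_<\in\Gamma$. For inner anchors, every $r\in\Gamma$ satisfies (H1). For outer anchors, no $r\in\Gamma$ contains $d'$, intersects $(d\,s)$ and is disjoint from $N$.

**Proof:** In the inner case, let $r$ violate (H1), and consider the gadget
$$x\,r\,y,\qquad y\,r\,z,\qquad z^-<x^-,\qquad c(x)<c(z).$$
As $d\notin r$, the conditions $u\,r\,v$ and $c(u)\le c(v)$ imply $u^-\le v^-$. So $c(y)\notin[c(x),c(z)]$ in every model.

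Conversely, prescribe anchors satisfying $\mathrm{out}(c(y);c(x),c(z))$, and choose $y$ very long. The anchor decreases along exactly one of the two $r$-edges. Realise that edge by $o'$ or $f$, so that the starting point strictly decreases along it. Realise the other edge by $s$, or by $o$ with sufficiently close starting points. Then $z^-<x^-$. The gadget thus defines $\mathrm{out}$ on anchors, and fresh copies of it give a reduction from OUTSIDE.

In the outer case, reverse all inequalities between starting points. Use $r\cap N=\emptyset$ in place of $d\notin r$, use $d'$ for the edge along which the anchor decreases, and use $s$ or $d$ for the other edge. □

### Inner anchors

Here $r^<$ is the Allen relation $r\cap(p\,m\,o\,s\,f')$ whenever $d,d'\notin r$.

**Lemma 6.7** $X$ is not one of the $\mathcal A_i$.

**Proof:** Suppose it is, and take $r$ from Lemma 6.5(b) with $t=d$. If $d,d'\notin r$, put $g=r^<$. Otherwise $r$ intersects $L_i'$, so $s'\in r$, and we put $g=(r\cap r')^<$. In both cases $g\in\Gamma$ and $(s)\subseteq g\subseteq N\cup(s\,f')$. By Lemma 6.5(a), $g\ne(s)$.

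If $g\subseteq(p\,m\,s)$, then Lemma 6.4(a) applies to $g\circ g$. Otherwise $N\subseteq g\circ g$, since $s\circ o=s\circ f'=N$. Also $W\not\subseteq J$, or else $W$ would be an Allen relation inside $(p\,m)$, contrary to Lemma 6.5(a). So Lemma 6.4(b) applies to $g\circ g$. Either way, $(g\circ g)\diamond W$ contradicts Lemma 6.5(a). □

Thus $X=S_t$ with $t\in\{p,o\}$. Since $\Gamma\not\subseteq S_d$, we can fix $r_d\in\Gamma$ that intersects $\mathrm{st}_<$ and lacks $d'$.

**Lemma 6.8** $\mathrm{st}_<\in\Gamma$.

**Proof:** Suppose not. As $\Gamma\not\subseteq M_t$, some $r\in\Gamma$ intersects $U$ and lacks $t$. Then $r\subseteq\mathrm{st}_\ge$. If $d\notin r$, then $r^<=(s)$. If $d\in r$, then $d',t\in r'$, and Lemma 6.3(b) applies to $r'$. So $(s)\in\Gamma$, and hence $\mathrm{st}_\ne\in\Gamma$.

Put $q=r_d\cap\mathrm{st}_\ne$. If $d\in q$, then $q^=$ is a piece inside $\mathrm{st}_>$. Otherwise $q^<$ is a piece inside $\mathrm{st}_<$. Lemma 6.3(a) gives a contradiction. □

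**Proof of hardness for inner anchors:** Since $\Gamma\not\subseteq\mathcal H$, Lemma 6.6 shows that some $r\in\Gamma$ violates (H2) or (H3). Then $r$ intersects $\mathrm{st}_<$, $o\notin r$ and $r\not\subseteq(p\,m)$. Hence $X=S_p$ and $p\in r$.

The relation $g=r\cap r_d\cap\mathrm{st}_<$ satisfies $(p)\subseteq g\subseteq(p\,m\,f')$. The piece $(\mathrm{st}_<)^=$ lies inside $\mathrm{en}_\ne$. Using it in place of $W$, the mirrored argument of Lemma 6.4(a) gives $(p)\in\Gamma$.

We can now define $y^-<c(x)$ and $y^+<c(x)$. Take an auxiliary $z$ with $c(z)=c(x)$, and require $y\,\mathrm{st}_<\,z$ or $y\,p\,z$, respectively.

We reduce from OUTSIDE, turning its variables into intervals. Fix $K>2/\lambda$. When an injective solution of OUTSIDE is given, $j_w\ge1$ denotes the rank of $w$ in it.

*Case 1: $r$ is disjoint from $(f'\,d')$.* Then $r$ contains a basic relation $t\in\mathrm{st}_\ge$. Translate $u<v$ as $u^-<v^-$. For $\mathrm{out}(w;u,v)$, require this and also, for a fresh $x$,
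$$x^-<u^-,\qquad v^-<c(x),\qquad x\,r\,w.$$
In a model, either $w^-\le x^-<u^-$ or $w^-\ge x^+>v^-$. So the starting points solve OUTSIDE.

Conversely, put $w^-=K^{j_w}$ for each original variable. If $t\in(m'\,p')$, give all these intervals length 1. Otherwise make them so long that each anchor exceeds each starting point by more than 1.

If $j_w>j_v$, take $x=\langle0,w^--1\rangle$. Then $x\,p\,w$ and $c(x)>2v^--1>v^-$. If $j_w<j_u$, we realise $x\,t\,w$. For $t\in(m'\,p')$, take a long $x$ starting at $w^+$ or $w^++\frac12$. For other $t$, obtain $x$ by moving the endpoints of $w$ by at most $\frac12$. As $u^--w^->2$, all constraints hold.

*Case 2: $r$ intersects $(f'\,d')$.* Translate $u<v$ as $u^+<c(v)$. For $\mathrm{out}(w;u,v)$, require this and also, for a fresh $y$,
$$y^-<c(u),\qquad v^+<c(y),\qquad w\,(r\cap\mathrm{st}_<)\,y.$$
In a model, either $w^+\le y^-<u^+$ or $w^+\ge y^+>v^+$. So the ending points solve OUTSIDE.

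Conversely, put $w=\langle0,K^{j_w}\rangle$ for each original variable, so that $j_u<j_v$ implies $2u^+<c(v)$. If $j_w<j_u$, take a long $y$ starting at $w^++1$, which realises $p$. If $j_w>j_v$, take $y=\langle\epsilon,w^+\rangle$ or $y=\langle\epsilon,w^+-\epsilon\rangle$ for small $\epsilon$, which realises $f'$ or $d'$. All constraints hold.

In both cases the problem is NP-hard, contrary to our assumption. □

### Outer anchors

Here $r^<$ is the Allen relation $r\cap(d\,s\,f)$ whenever $r$ is disjoint from $N\cup N'$. The next lemma is the only place where linear relations beyond the point algebra are needed.

**Lemma 6.9** No satisfiable gadget has variables $x,y,z$ such that, in every model, $x$ and $y$ are subintervals of $z$ with disjoint interiors.

**Proof:** We show that such a gadget would let us bound lengths from both sides. Anchors of unconstrained intervals serve as real variables $\xi$.

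In every model of the gadget,
$$c(z)-c(y)=(z^+-y^+)+\theta(y^--z^-)\ge\min(1,\theta)\,\ell(x).$$
So the infimum $\eta$ of $(c(z)-c(y))/\ell(x)$ is positive. It is rational, since the models with $x=\langle0,1\rangle$ are described by a Boolean combination of linear relations. By affine invariance, adding $c(z)-c(y)<\eta\xi$ to the gadget defines $\ell(x)<\xi$.

As $\Gamma\not\subseteq E_p$, some piece $r^<$ has $p\notin r$. As $\Gamma\not\subseteq S_p$, some piece $r^<$ has $p'\notin r$. Take the first if $\theta<1$ and the second if $\theta>1$. By (1), its pairs $(u,v)$ satisfy, respectively,
$$c(v)-c(u)=(1-\theta)(v^--u^+)+\ell(v)-\theta\ell(u)<\ell(v),$$
$$c(v)-c(u)=(1-\theta)(v^+-u^-)+\theta\ell(v)-\ell(u)<\theta\ell(v).$$
So the supremum $\zeta$ of $(c(v)-c(u))/\ell(v)$ over the piece is positive, finite and rational. Adding $c(v)-c(u)>\zeta\xi$ defines $\ell(v)>\xi$.

By (1), $x^+<y^-$ is a strict linear inequality in $c(x),c(y),\ell(x),\ell(y)$. It holds iff there are reals $\xi_1<\ell(x)<\xi_2$ and $\xi_3<\ell(y)<\xi_4$ such that it holds for all four substitutions of these bounds for the lengths. Hence $(p)\in\Gamma$. But $(p)\notin X$. □

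**Lemma 6.10** If $X=\mathcal A_i$, no $g\in\Gamma$ satisfies $(s)\subseteq g\subseteq(d\,s\,f)$.

**Proof:** By Lemma 6.5(a), such a $g$ is not $(s)$. So $h=g\circ g$ satisfies $(d)\subseteq h\subseteq(d\,s\,f)$. If $W\subseteq J$, the gadget $(x,y)\in W$, $x\,h\,z$, $y\,h\,z$ contradicts Lemma 6.9. Otherwise $h\diamond W$ contradicts Lemma 6.5(a), by Lemma 6.4(b). □

Two intervals *abut* if they are related by $m$ or $m'$.

**Lemma 6.11** Let $k\in\Gamma$ satisfy $k=k'$ and $(m\,m')\subseteq k\subseteq(m\,m'\,s\,s'\,f\,f'\,d\,d')$.

(a) If $d\in k$, then $s\in k$ or $f\in k$.

(b) If $s\in k$ and $f\notin k$, then $\mathrm{st}_=\in\Gamma$. If $f\in k$ and $s\notin k$, then $\mathrm{en}_=\in\Gamma$.

(c) If $s,f\in k$, then $\Gamma\subseteq[(p\,o)\Rightarrow{\equiv}]$.

**Proof:** If $x\,k^<\,z$, then $z$ contains or abuts $x$. In particular, no endpoint of $z$ is interior to $x$. If $x\,k^=\,y$, then $x$ and $y$ abut at a point $\pi$. So in each model of
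$$x\,k^=\,y,\qquad x\,k^<\,z,\qquad y\,k^<\,z,\tag{2}$$
either $z\supseteq x\cup y$, or $z$ has the endpoint $\pi$ and one of $x,y$ is related to $z$ by $s$ or $f$.

(a) If $d\in k$ and $s,f\notin k$, gadget (2) contradicts Lemma 6.9.

(b) We prove the first claim; the second is symmetric. Require $x\,k^=\,y$, $z\,k^<\,x$ and $z\,k^<\,y$. Then $z$ lies inside one of $x,y$ and abuts the other. Since $f\notin k$, we get $z^-=\pi$. Conversely, any $z$ starting at $\pi$ is allowed by $x=\langle\pi-R,\pi\rangle$, $y=\langle\pi,\pi+\theta R\rangle$ with $R$ large. Two copies of $z$ thus define $\mathrm{st}_=$.

(c) Suppose that $r\in\Gamma$ intersects $(p\,o)$ and lacks $\equiv$. If $r$ contains $p$ or $p'$, we may assume $p\in r$. Require
$$x_1\,k^=\,x_2\,k^=\,x_3\,k^=\,x_4,\qquad x_1\,r\,x_3,\qquad x_2\,r\,x_4,\qquad x_1\,k^<\,z,\qquad x_4\,k^<\,z.$$
By Lemma 3.3, the $x_i$ lie consecutively in a row, so $z\supseteq x_2\cup x_3$. The choice $z=x_2\cup x_3$ gives a model, contradicting Lemma 6.9.

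Otherwise $o\in r$ and $p,p'\notin r$. Add to (2) the constraints
$$x\,r^=\,u\,r^=\,y,\qquad x\,k^<\,w,\qquad u\,k^<\,w,\qquad w\,k^<\,z.$$
By Lemma 3.3, $\tau(u)$ lies strictly between $\tau(x)$ and $\tau(y)$. So $u$ overlaps both $x$ and $y$, and has $\pi$ in its interior. If $w$ abutted $u$, it would miss $x$ or have an endpoint interior to $x$. Hence $w\supseteq u$, so $\pi$ is not an endpoint of $z$, and $z\supseteq x\cup y$. A model is given by $x\,o\,u\,o\,y$, $w=x\cup u$, $z=x\cup y$. This again contradicts Lemma 6.9. □

Put $t=d$ if $X=S_d$, and $t=s$ if $X=\mathcal A_i$.

**Lemma 6.12** $\Gamma\not\subseteq[U\Rightarrow t]$.

**Proof:** Suppose otherwise. Let $k\in\Gamma$ be the intersection of all members of $\Gamma$ that intersect $U$. Then $t\in k$.

Assume first that $k$ intersects $N\cup N'$. Then $k'$ intersects $U$, so $k=k'$, and every $r\in\Gamma$ with $r\not\subseteq({\equiv})$ includes $k$. We have $p,o\notin k$, since $\Gamma$ lies in neither $S_p$ nor $S_o$. We have ${\equiv}\notin k$, since $\Gamma$ lies in neither $D_s$ nor $D_\equiv$. So Lemma 6.11 applies. The relations $\mathrm{st}_=$ and $\mathrm{en}_=$ lack $m$ and are therefore not in $\Gamma$. Parts (a) and (b) give $s,f\in k$, and then (c) gives $\Gamma\subseteq C_m$, a contradiction.

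Hence $g=k^<$ belongs to $\Gamma$, and $t\in g\subseteq(d\,s\,f)$. By Lemma 6.10, $t=d$.

Call $T\subseteq\mathbb R$ *available* if a gadget defines the relation "$c(x)=c(y)$ and $\tau(y)-\tau(x)\in T$". Available sets are closed under intersection, sum and $T\mapsto-T$. Each $r\in\Gamma$ gives an available set $T_r$, corresponding to $r^=$. The interval $(-1,1)$ is available, through $z\,g\,x$ and $z\,g\,y$. Adding instead $x\,g\,z$ and $y\,g\,z$ to a gadget, Lemma 6.9 shows that
$$\text{every nonempty available set intersects }(-1,1).\tag{3}$$

As $\Gamma\not\subseteq D_o$, some $q\in\Gamma$ intersects $(p\,m)$ and lacks $o$. So $(0,1)$ is not available, for otherwise $T_q\cap(0,2)$ would violate (3). As $\Gamma\not\subseteq D_\equiv$, some nonempty $T_r$ omits 0. Its intersection with $(-1,1)$ must then be $O=(-1,0)\cup(0,1)$. Intersecting with $O$ shows that each member of $\Gamma$ contains both or neither of $o,o'$.

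If some $r\in\Gamma$ contained $p$ but not $o$, then $T_r\cap(T_r+O)$ would include $(1,\infty)$ and avoid $(-1,1)$, contrary to (3). Thus $\Gamma\subseteq[(p\,o)\Rightarrow(o\,o')]$. Together with (3), this gives $\{0,1\}\subseteq T_q\subseteq\{-1,0,1\}$.

Finally, as $\Gamma\not\subseteq D_m$, some $r\in\Gamma$ intersects $(p\,m)$ and lacks $\equiv$. Then $T_r\cap(T_q+T_q)$ contains 1 or 2 and consists of nonzero integers. This contradicts (3). □

**Proof of hardness for outer anchors:** By Lemma 6.12, some $r_0\in\Gamma$ intersects $U$ and lacks $t$.

*Case 1: $X=\mathcal A_i$.* Then $r_0$ is disjoint from $L_i$, so $s\in r_0'\subseteq L_i\cup({\equiv})$. Intersect $r_0'$ with the relations given by Lemma 6.5(b) for $p$ and for $o$. The result $r$ satisfies $s\in r\subseteq L_i\cup({\equiv})$ and contains none of $p,p',o,o'$. By Lemma 6.10, it contains $m$ or $m'$. From the definition of $L_i$, we obtain the following piece $h$:

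| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $h$ | $(r')^<=(m)^<$ | $r^<=(s\,m)^<$ | $(r')^<=(m')^<$ | $(r')^<=(m')^<$ or $(f\,m')^<$ |

If $h=(m)^<$, the gadget $z\,h\,x$, $z\,h\,y$, $c(x)<c(y)$ defines $(s)$ on $x,y$. Indeed, by (1), a sufficiently short $z$ ending at $x^-$ has a smaller anchor than $x$.

If $h=(s\,m)^<$, the gadget $z\,h\,x$, $z\,h\,y$, $x\,h\,y$ defines $(s)$, because $x\,m\,y$ would imply $z\,p\,y$.

The other two pieces define $(f)$ symmetrically. Both outcomes contradict Lemma 6.5(a).

*Case 2: $X=S_d$.* As $\Gamma$ lies in neither $S_p$ nor $S_o$, there are $r_p,r_o\in\Gamma$ that contain $d'$ and lack $p$ and $o$, respectively.

We first show that $\mathrm{st}_<\in\Gamma$. Suppose not. We have $r_0\subseteq\mathrm{st}_\le$. If $r_0$ is disjoint from $N$, then $r_0^<=(s)$. Otherwise $d'\in r_0$, and Lemma 6.3(b) applies. So $(s)\in\Gamma$, and hence $\mathrm{st}_\ne\in\Gamma$.

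Put $q=r_p\cap r_o\cap\mathrm{st}_\ne$, which contains $d'$. By Lemma 6.3(a), $q\not\subseteq\mathrm{st}_<$, so $d\in q$. Thus $k=q\cap q'$ satisfies
$$(d\,d')\subseteq k\subseteq(d\,d'\,f\,f'\,m\,m').$$
By Lemma 6.3(a) again, $k^<\not\subseteq\mathrm{st}_>$, so $m\in k$. Lemma 6.11(a) and (b) now give $\mathrm{en}_=\in\Gamma$. But $\mathrm{en}_=\notin S_d$.

So $\mathrm{st}_<\in\Gamma$. Every relation of $S_d$ satisfies (H1), so some $r\in\Gamma$ violates (H2) or (H3). Then $o\notin r$ and $d'\in r$. If $r$ is disjoint from $(p\,m)$, it violates (H2), and this contradicts Lemma 6.6.

Otherwise $h=(r\cap\mathrm{st}_<)^=$ is a piece inside $(p\,m)$. Consider the gadget
$$x\,h\,y\,h\,w,\qquad z^-<x^-,\qquad z\,r_p\,w.$$
It is satisfiable, since $d'\in r_p$. It forces $z^+\ge w^-$, since $p\notin r_p$, and hence $z\supseteq x\cup y$. This contradicts Lemma 6.9 and completes the proof of Theorem 4.3. □

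## 7. Discussion

The omitted values of $\lambda$ follow from known results. For $\lambda=0$, the relations $\mathrm{st}_<$ and $\mathrm{st}_=$ are expressible. Of the eighteen classes, only $\mathcal H,S_p,S_o,S_d,S^*$ contain both, and the last four are tractable by Drakengren and Jonsson (1997). The case $\lambda=1$ is symmetric. Table 3 shows the resulting picture for their eight algebras.

| Algebra | Polynomial for | NP-complete for |
|---|---|---|
| $S_d$ | $0\le\lambda<1$ | $\lambda<0$, $\lambda\ge1$ |
| $E_d$ | $0<\lambda\le1$ | $\lambda\le0$, $\lambda>1$ |
| $S_p,S_o$ | $\lambda\le0$, $\lambda>1$ | $0<\lambda\le1$ |
| $E_p,E_o$ | $\lambda<0$, $\lambda\ge1$ | $0\le\lambda<1$ |
| $S^*$ | $\lambda=0$ | $\lambda\ne0$ |
| $E^*$ | $\lambda=1$ | $\lambda\ne1$ |

Table 3: The eight algebras with Horn DLRs on a fixed rational anchor.

Sequentiality can be combined with metric midpoints, since $M_p=S_p\cap E_p$ contains $(p)$ and $(p\,p')$. Midpoints also permit relations that neither endpoint permits. For example, $(s\,f')$ belongs to $M_s$ and $M_f$, but not to $\mathcal H$ or to any of the eight algebras.

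For outer anchors, we have not determined whether point algebra formulae alone suffice for hardness. Lemma 6.9 is the only step that would have to be replaced.

## 8. Conclusions

We have classified all subclasses of Allen's algebra with Horn DLRs on a fixed rational anchor other than an endpoint. The answer depends only on whether the anchor lies inside the interval, where there are seven classes, or outside it, where there are eleven. Every nonzero rational linear form in $x^-$ and $x^+$ is a multiple of an anchor or of the length. With the earlier results on endpoints and lengths, a dichotomy between P and NP-complete is therefore known for each such form.
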